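# Where One Qubit Stalls: Plateaus of Re-Uploading Circuits as Critical Points of Rational Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a single-qubit re-uploading circuit often stalls on targets that the circuit can represent exactly. We ask which function the stalled circuit computes, and how long it stays there. The answer comes from rational approximation. Read from the highest frequency downwards, the residual at a point of small gradient is close to a sum of geometric sequences $c_j\bar\zeta_j^{\,n}$. Conversely, under explicit non-degeneracy conditions, each critical point of the least-squares approximation of the target by $m$ such sequences gives a plateau of the loss. The plateau attracts gradient descent when this critical point has the largest possible Morse index, $m$. At depth $E$, the escape time is then $(\max_j|\zeta_j|)^{-E}$ up to polynomial factors, and each $\zeta_j$ contributes two singular values of size $|\zeta_j|^E$ to the Jacobian. With high probability, a random flat-spectrum target has $2^{\Omega(E/\log^3E)}$ traps of this kind, with inverse-polynomial radius and superpolynomial lifetime. None of them contains a critical point of the loss. They occur both on balanced branches and at circuits whose no-flip product tends to one.

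## 1 Introduction

Poppel et al. (2026) trained single-qubit re-uploading circuits from random gates and found that most runs at large depth $E$ stall. They relate the failure to the *QSP branch*, the choice of roots by which the circuit realises its function. They also report a pattern that their theorems do not explain. At stalls on flat targets with $E=24$, two singular values of the Jacobian lie far below the rest, and nearly all of the residual is in the four highest frequencies.

This pattern suggests that stalled functions are special. Can they be computed from the target alone, without training? We show that a large family of them can, together with their losses and lifetimes. There are three results.

1. Wherever the gradient is small and the output stays away from $\pm1$, the residual is close to a sum of geometric modes. Their ratios are determined by near-double roots (Theorem 4.2).
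2. Critical points of the approximation of the target by such modes give plateaus. We determine which are stable (Proposition 5.2), and we find their singular values and escape times up to polynomial factors (Theorem 5.5).
3. Typical flat targets have very many traps, at every superpolynomial and subexponential time scale (Theorem 6.1).

## 2 Related work

*Quantum signal processing (QSP).* Yu et al. (2022) and Motlagh and Wiebe (2024) determine the model class. For symmetric QSP, Wang, Dong and Lin (2022) describe all global minima and prove strong convexity near one of them for small targets. They observe local minima and slow convergence elsewhere numerically. Poppel et al. (2026) prove that the conditioning of the general circuit depends only on its function and branch; their evidence for stalls is numerical. We know of no earlier theorem that locates these stalls or gives matching bounds on their duration.

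*Nonlinear Fourier analysis.* QSP is an $\mathrm{SU}(2)$ nonlinear Fourier transform (Alexis, Mnatsakanyan and Thiele, 2023), in which zeros inside the disc correspond to solitons (Tsai, 2005). The numerical stability theorems of Ni et al. (2025) and Ni and Ying (2026) assume that there are no such zeros. Our traps are caused by them. Lemma 4.1 borrows from this theory the idea of splitting into positive and negative frequencies.

*Traps.* You and Wu (2021) and Anschuetz and Kiani (2022) find many local minima in underparameterised circuits on many qubits. Topel (2026) observes traps caused by trainable encoding weights. Here the encoding is fixed, the target is realisable, and the traps are not local minima.

*Rational approximation.* Critical $H^2$ rational approximants interpolate doubly at their reflected poles (Meier and Luenberger, 1967). Their Hessians and indices are studied by Baratchart, Olivi and Wielonsky (1992) and by Baratchart and Yattselev (2009). Lee and Sturmfels (2015) develop the duality between sums of geometric sequences and polynomials with double roots. Equation (2) and Proposition 5.2 are versions of these ideas for our setting. What is new is that they govern the training of the circuit.

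## 3 Setting

**Functions.** Let $E\ge2$ and $w=e^{ix}$. We write $\langle\cdot\rangle$ for the mean over the circle and $\|\cdot\|$ for the $L^2$ norm. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $E$. For $g\in\mathcal T$, the capital letter denotes the polynomial $G(w)=w^Eg$. Its Taylor coefficients list the conjugated Fourier coefficients of $g$ from the top frequency downwards. $H^2$ is the Hardy space of the unit disc.

**Circuit.** We work in the eigenbasis of the encoding and absorb fixed changes of basis into the end gates. Up to a global phase, the circuit is
$$U(w)=W_EDW_{E-1}\cdots DW_0=\begin{pmatrix}a&-b^\#\\ b&a^\#\end{pmatrix},\qquad D=\mathrm{diag}(1,w),\quad W_l\in\mathrm{SU}(2),$$
where $a^\#(w)=w^E\overline{a(1/\bar w)}$. Its output is $f=|a|^2-|b|^2$, so
$$F=U_{00}U_{11}+U_{01}U_{10},\qquad F_+:=w^E+F=2aa^\#,\qquad F_-:=w^E-F=2bb^\#.$$
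The *no-flip product* is $\Pi=\prod_{l=1}^{E-1}|(W_l)_{00}|^2=\|U(0)\|^2$.

**Branches.** If $\|f\|_\infty<1$, each of $F_\pm$ has $E$ roots in the disc. A *branch* assigns each such root of $F_+$ to $a$ or $a^\#$, and each such root of $F_-$ to $b$ or $b^\#$. We write $k_a,k_b$ for the numbers of zeros of $a,b$ in the disc.

Every branch is realised. Indeed, Fejér–Riesz factorisation supplies $a$ and $b$, and any two polynomials of degree at most $E$ with $|a|^2+|b|^2=1$ on the circle form the first column of a circuit (Motlagh and Wiebe, 2024, Theorem 3).

**Loss.** The target is $f^*\in\mathcal T$ with $\|f^*\|_\infty\le1$. The loss $L=\|f-f^*\|^2$ equals the mean squared error on $2E+1$ equispaced inputs. Gradients and distances refer to the coordinates $W_l\mapsto W_le^{i\theta_l\cdot\sigma}$, $\theta_l\in\mathbb R^3$. We write $\partial_\nu$ for the coordinate derivatives and $J:\mathbb R^{3(E+1)}\to\mathcal T$ for the Jacobian.

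**Modes.** The *mode* with node $\zeta$ in the disc and weight $c\in\mathbb C$ is
$$k_{\zeta,c}=2\,\mathrm{Re}\Big(c\,w^{-E}\sum_{n=0}^{2E}(\bar\zeta w)^n\Big).$$
It is a truncation of $2\,\mathrm{Re}\big(cw^{-E}/(1-\bar\zeta w)\big)$, and it represents evaluation at $\zeta$:
$$\langle k_{\zeta,c},g\rangle=2\,\mathrm{Re}\big(\bar c\,G(\zeta)\big),\qquad g\in\mathcal T.\tag{1}$$

## 4 The residual of a stall is rational

Throughout this section, $\eta^2=1-\|f\|_\infty^2>0$. The main tool says that the directions available to the circuit remain available after multiplication by holomorphic functions.

**Lemma 4.1 (Holomorphic multipliers).** *Let $r,g\in\mathcal T$ and $G=\sum_\nu\mu_\nu\,\partial_\nu F+e$, with $\mu_\nu\in H^2$ and $e\in L^2$. Then*
$$|\langle r,g\rangle|\le\frac{6\sqrt{E+1}}{\eta}\,\|J^\top r\|\sum_\nu\|\mu_\nu\|+\frac2\eta\,\|r\|\,\|e\|.$$

*Proof sketch.* The Hilbert transform commutes with each layer, up to an error bounded by entries of $J^\top r$. The two ends of the circuit then force it to act on all the products $r\,\partial_\nu f$ by replacing $r$ with one common function. Full proof: Appendix A.1.

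For $0<\tau\le1$, let $Z_\tau$ be the multiset consisting of the zeros of $a$ in the disc where $|F_+'|<\tau$ and the zeros of $b$ in the disc where $|F_-'|<\tau$. Let $\mathcal R_\tau$ be the orthogonal complement of $\{g\in\mathcal T:G\text{ vanishes on }Z_\tau\}$. By (1), it is spanned by the modes with nodes in $Z_\tau$, together with their derivatives at repeated nodes.

**Theorem 4.2 (Rational residual).** *There is an absolute constant $C$ such that, on every branch,*
$$\mathrm{dist}(f^*-f,\ \mathcal R_\tau)\le CE^5\eta^{-3}\tau^{-2}\,\|\nabla L\|.$$

*Proof sketch.* The end gates supply the directions $ab$, $ab^\#$, $a^\#b$ and $a^\#b^\#$. Two Bézout identities express every $G$ that vanishes on $Z_\tau$ through these, and Lemma 4.1 applies. Full proof: Appendix A.1.

If the gradient is superpolynomially small and $1/\eta$ is polynomial, take $\tau=\|\nabla L\|^{1/4}$. The residual then consists, up to a superpolynomially small error, of modes at near-double roots.

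## 5 A double root sets the lifetime

### 5.1 Plateaus

Consider the approximation of the target by $m$ modes,
$$\mathcal E(\boldsymbol\zeta,\mathbf c)=\Big\|f^*-\sum_{j=1}^mk_{\zeta_j,c_j}\Big\|^2.$$
This problem makes no reference to a circuit.

**Definition 5.1 (Plateau).** A *plateau* is the remainder $f_0=f^*-\sum_jk_{\zeta_j,c_j}$ at a critical point of $\mathcal E$ with distinct nodes and non-zero weights. Its loss is $L_0=\|f^*-f_0\|^2$. It has *size* $M\ge E$ if
$$1-\|f_0\|_\infty,\quad|\zeta_j|,\quad1-|\zeta_j|,\quad|c_j|,\quad|F_0''(\zeta_j)|$$
are all at least $1/M$.

The circuit will compute the remainder $f_0$. The rational approximant is the part of the target that it misses. By (1), criticality means exactly that
$$F_0(\zeta_j)=F_0'(\zeta_j)=0,\qquad j=1,\dots,m.\tag{2}$$
Put $\mathcal N=\{g\in\mathcal T:G(\zeta_j)=0\text{ for all }j\}$ and
$$\mathcal Q(g)=\|g\|^2-2\,\mathrm{Re}\sum_j\bar c_j\frac{G'(\zeta_j)^2}{F_0''(\zeta_j)}.$$
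A plateau of size $M$ is *stable* if $\mathcal Q(g)\ge\|g\|^2/M$ on $\mathcal N$.

**Proposition 5.2 (Stability is maximal index).** *At a plateau of finite size, the Hessian of $\mathcal E$ has at most $m$ negative eigenvalues. It has exactly $m$ if and only if $\mathcal Q$ is positive definite on $\mathcal N$.*

*Proof sketch.* The two forms reduce to $I-\Sigma^{-1}$ and $I-\Sigma$ for one matrix $\Sigma$ of signature $(m,m)$. Full proof: Appendix A.2.

For $m=1$, eliminating the weight and neglecting the truncation gives $\mathcal E=\|f^*\|^2-2(1-|\zeta|^2)|F^*(\zeta)|^2$. In this approximation, the stable nodes are the saddle points of $(1-|\zeta|^2)|F^*(\zeta)|^2$, and $L_0$ is twice the height of the saddle.

### 5.2 The circuit pins the double root

In this section and in Appendices A.2–A.4, both $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le M^CY$ with an absolute constant $C$. We write $X\asymp Y$ if this holds in both directions. Fix a sufficiently large absolute constant $C_*$, on which the constants $C$ do not depend, and set
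$$\varrho=M^{-C_*},\qquad\epsilon_j=|\zeta_j|^E,\qquad\epsilon=\max_j\epsilon_j.$$
We assume that $\epsilon\le\varrho^4$. By (2), each of $w^E\pm F_0$ then has exactly two roots next to each node (Appendix A.3).

**Definition 5.3 (Admissible branch).** A branch of $f_0$ is *splitting* if, at every node, it gives one of these roots to each of $a,a^\#,b,b^\#$. It is *admissible* if, in addition, $|F_+'|\ge1/M$ at all other zeros of $a$ in the disc and $|F_-'|\ge1/M$ at all other zeros of $b$ in the disc.

Admissible branches always exist: give $a$ and $b$ no other zeros in the disc.

**Lemma 5.4 (Pinning).** *Let the gates $\mathbf W^0$ realise $f_0$ on a splitting branch. For all gates within distance $2\varrho$ of $\mathbf W^0$, the polynomial $F'$ has a unique zero $\xi_j$ near $\zeta_j$. The value $u_j=F(\xi_j)$ and its first two derivatives with respect to the gates are $O(\epsilon_j)$.*

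*Proof sketch.* Splitting forces the circuit to factor, near its middle, into two matrices that have almost rank one at $\zeta_j$. Wherever one suitable entry of their product vanishes, all four entries are $O(\sqrt{\epsilon_j})$. The zero of that entry survives perturbation. Full proof: Appendix A.3.

The gates can therefore move the double root, but they can hardly separate it into two roots.

**Theorem 5.5 (Lifetime of a plateau).** *Let $f_0$ be a plateau of size $M$ with $\epsilon\le\varrho^4$. Let $\mathbf W^0$ realise it on an admissible branch, and let $\mathcal B$ be the closed ball of radius $\varrho$ about $\mathbf W^0$.*

*(i) At $\mathbf W^0$, the Jacobian has, for each $j$, two singular values $\asymp|\zeta_j|^E$. The other $2E+1-2m$ are $\asymp1$.*

*(ii) On $\mathcal B$ we have $\|\nabla L\|\ge\varrho\epsilon$. In particular, $\mathcal B$ contains no critical point.*

*(iii) Suppose that $f_0$ is stable. Then $L\ge(1-\varrho)L_0$ on $\mathcal B$. Start gradient descent within $\varrho^2$ of $\mathbf W^0$, with any step sizes $h_t\in[1/M,M]$ such that each step lowers $L$ by at least $h_t\|\nabla L\|^2/M$. The run first leaves $\mathcal B$ at a step $t_*$ with*
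$$\frac{\varrho^3}{\epsilon}\le t_*\le\frac1{\varrho\,\epsilon},$$
*and $\|f-f_0\|^2\le\epsilon/\varrho$ at all steps $t$ with $1/\varrho\le t<t_*$.*

*(iv) If instead $\mathcal Q(g)\le-\|g\|^2/M$ for some non-zero $g\in\mathcal N$, then the Hessian of $L$ at $\mathbf W^0$ has an eigenvalue at most $-\varrho$.*

*Proof sketch.* Lemma 5.4 confines the output to a thin neighbourhood of the functions with $m$ double roots. Lemma 4.1 shows that the circuit moves along this set at polynomial cost. In the stable case, descent therefore relaxes quickly to $f_0$ and then drifts with a gradient of order $\epsilon$. Full proof: Appendix A.4.

The step condition covers the constant step $1/(24(E+1))$ and Armijo backtracking with capped steps, once $M$ is large enough. In case (iii) we call $\mathcal B$ a *trap*.

## 6 Why typical targets have many traps

A *flat target* is $f^*=0.9\,p/\|p\|_\infty$, where
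$$p=\sum_{n=0}^{2E}\gamma_nw^{n-E},\qquad\gamma_{2E-n}=\bar\gamma_n.$$
Here $\gamma_0,\dots,\gamma_{E-1}$ are independent standard complex Gaussians, and $\gamma_E$ is an independent centred real Gaussian with variance in $[1,2]$.

**Theorem 6.1 (Traps of flat targets).** *Let $\lambda/\log E\to\infty$ and $\lambda/E\to0$, and fix $m_0$. With probability tending to one, there is an index set $I$ with*
$$|I|\ge c\,\frac{E/\lambda}{\log(E/\lambda)},\qquad c>0\text{ absolute},$$
*such that every non-empty $S\subseteq I$ gives a stable plateau of size $E^3$ with $m=|S|$ nodes. These plateaus have the following properties.*

*(i) The relative loss satisfies $m/(2E)\le L_0/\mathrm{Var}f^*\le2m/E$. Every admissible realisation is the centre of a trap with $t_*\ge e^\lambda$. Traps for different sets $S$ are disjoint.*

*(ii) On the admissible branches with $k_a=k_b=m$, we have $\Pi\to1$ uniformly in $S$.*

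*(iii) If $m\le m_0$ and the size is raised to $E^{C(m_0)}$, then $4^{E-m}$ of the $4^E$ branches are admissible, and (i) holds for them. They include all counts $m\le k_a,k_b\le E-m$.*

*Proof sketch.* Near the unit circle, $P$ has many nearly independent Möbius copies of one Gaussian analytic function. A positive fraction of these copies have a stable node. A fixed-point argument combines any subset of them into a plateau. Full proof: Appendix A.5.

Taking $\lambda=\log^2E$ gives $2^{\Omega(E/\log^3E)}$ traps that last at least $E^{\log E}$ steps. Some of them miss a share $\Omega(1/\log^3E)$ of the variance. Part (iii) shows that a one-node plateau is a trap on a quarter of all its branches, balanced ones included. Part (ii) shows that a no-flip product close to one does not by itself prevent a stall.

## 7 Discussion and limitations

*Comparison with measured stalls.* One node gives one pair of small singular values and a residual that decays geometrically from the top frequency. On flat targets at $E=16,24,32$, Poppel et al. (2026) report a smallest pair of relative size about $10^{-4}$, $8\times10^{-7}$ and $10^{-10}$. The $E$-th roots of these numbers are $0.56$, $0.56$ and $0.49$.

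A mode with $|\zeta|=0.56$ has a share $1-|\zeta|^8\approx0.99$ of its energy in the top four frequencies. The reported shares are $1.00$, $0.98$ and $0.90$. At $E=32$ the third singular value is also small, as it would be with a second node. This comparison is only a consistency check, and we ran no experiments.

*Limitations.* We do not prove that a Haar-random start is likely to enter a trap. The upper bound in Theorem 5.5 concerns leaving the ball, not reaching the target. The polynomial factors are not optimised, so the theorems are informative only at large $E$. Theorem 4.2 also permits stalls that Theorem 5.5 does not analyse, such as those with triple roots or with a near-double root of only one of $F_\pm$. Outputs that touch $\pm1$ are excluded throughout.

## 8 Conclusion

A deep single-qubit circuit can hold a double root of its output polynomial almost rigidly. While it does so, it fits the target as well as this constraint locally allows, and the part it misses is a critical rational approximant of maximal index. The nodes of that approximant determine the small singular values and the lifetime of the stall. The main remaining question is the probability with which a Haar-random start selects each trap.

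## Appendix A Proofs

Write $U=A_lB_l$, where $A_l=W_ED\cdots DW_l$, $B_l=DW_{l-1}\cdots DW_0$ and $B_0=I$. Both factors are contractions on the disc, with determinants $w^{E-l}$ and $w^l$. Since $wD'=\mathrm{diag}(0,1)D$,
$$wU'=\sum_{l=1}^EA_l\,\mathrm{diag}(0,1)\,B_l=\frac E2U+\frac i2\sum_{l=1}^E\partial_{l,Z}U.\tag{3}$$

### A.1 Multipliers and the residual

**Proof of Lemma 4.1.** Let $\mathbf s_l(x)$ and $\mathbf o_l(x)$ be the Bloch vectors of $B_l|0\rangle$ and $A_l^\dagger ZA_l$. Then $f=\mathbf s_l\cdot\mathbf o_l$. The gradient of $f(x)$ in $\theta_l$ is $\mathbf m_l=2\,\mathbf o_l\times\mathbf s_l$, which has length $2\sqrt{1-f^2}$. The rotation $O_l(x)$ induced by $B_l$ carries $\mathbf s_0,\mathbf o_0,\mathbf m_0$ to $\mathbf s_l,\mathbf o_l,\mathbf m_l$. The vectors $\mathbf s_0$ and $\mathbf o_E$ are constant in $x$.

Put $\mathbf y_l=r\mathbf m_l$, so that $\langle\mathbf y_l\rangle=(J^\top r)_l$, and let
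$$\gamma=2\sum_l|\langle\mathbf y_l\rangle|\le2\sqrt{E+1}\,\|J^\top r\|.$$

*Transport.* Let $\mathcal H$ be the Hilbert transform, $\mathcal Hw^k=-i\,\mathrm{sgn}(k)w^k$. For a scalar function $y$,
$$\mathcal H(wy)-w\mathcal Hy=-i\big(w\langle y\rangle+\langle wy\rangle\big).$$
Constant rotations commute with $\mathcal H$. The encoding multiplies $y^1+iy^2$ by $w$ and fixes $y^3$. Hence layer $l$ commutes with $\mathcal H$ up to a pointwise error of at most $|\langle\mathbf y_l\rangle|+|\langle\mathbf y_{l+1}\rangle|$. Summing these errors gives
$$|\mathcal H\mathbf y_l-O_l\mathcal H\mathbf y_0|\le\gamma\qquad\text{for all }l\text{ and }x.$$

*The two ends.* Since $\mathbf s_0$ and $\mathbf o_E$ are constant, $\mathcal H\mathbf y_0\perp\mathbf s_0$ and $\mathcal H\mathbf y_E\perp\mathbf o_E$. The second relation gives $|\mathbf o_0\cdot\mathcal H\mathbf y_0|\le\gamma$. Thus $\mathcal H\mathbf y_0$ is within $\gamma/\eta$ of its pointwise projection $\tilde r\,\mathbf m_0$ onto $\mathbf m_0$. Here $\tilde r$ is real, and $\|\tilde r\|\le\|\mathbf y_0\|/(2\eta)\le\|r\|/\eta$. Transporting back to layer $l$, we obtain
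$$|\mathcal H(r\,\partial_\nu f)-\tilde r\,\partial_\nu f|\le2\gamma/\eta\qquad\text{for every }\nu.$$

*Multiplication.* Let $\rho=r+i\tilde r$. Then $\rho\,\partial_\nu f$ is within $2\gamma/\eta$ of $(1+i\mathcal H)(r\,\partial_\nu f)$. The latter is a polynomial in $w$ whose constant term has modulus at most $\gamma/2$. Therefore
$$|\langle\rho\,\mu\,\partial_\nu f\rangle|\le3\gamma\|\mu\|/\eta\qquad\text{for }\mu\in H^2.$$
Now insert $g=\sum_\nu\mu_\nu\partial_\nu f+w^{-E}e$ into $\langle r,g\rangle=\mathrm{Re}\langle\rho g\rangle$, and use $\|\rho\|\le2\|r\|/\eta$. ∎

**Lemma A.1 (Bézout identity).** *Select some zeros of $a$ and some zeros of $b$ in the disc, and let $\Theta_a,\Theta_b$ be their Blaschke products. Let $0<\tau\le1$. Suppose that $|F_+'|\ge\tau$ at every other zero of $a$ in the disc, and $|F_-'|\ge\tau$ at every other zero of $b$ in the disc. Then*
$$\Theta_a\Theta_b=\sum_\nu\mu_\nu\,\partial_\nu F$$
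*for holomorphic $\mu_\nu$ with $\sum_\nu\|\mu_\nu\|_\infty\le CE^4/(\eta\tau)^2$.*

**Proof.** The unselected zeros $\xi$ of $a$ in the disc are simple, and $F_+'(\xi)=2a'(\xi)a^\#(\xi)$. Put
$$\chi=\sum_\xi\frac{2\Theta_a(\xi)}{F_+'(\xi)}\,\frac{a(w)}{w-\xi},\qquad\phi=\frac{\Theta_a-\chi a^\#}{a}.$$
The numerator of $\phi$ vanishes at every zero of $a$ in the disc, with multiplicity. So $\phi$ is holomorphic there, and $\Theta_a=\phi a+\chi a^\#$.

Bernstein's inequality gives $|a'|\le E$, hence $|\chi|\le2E^2/\tau$. On the circle $|a|\ge\eta/2$, hence $|\phi|\le6E^2/(\eta\tau)$. Multiply this identity by the corresponding one for $b$. The result expresses $\Theta_a\Theta_b$ through $ab$, $a^\#b^\#$, $a^\#b$ and $ab^\#$.

Finally, vary $U$ by the two off-diagonal matrix units, first on the right and then on the left. This changes $F$ at the rates $2ab$, $-2a^\#b^\#$, $2a^\#b$ and $-2ab^\#$. These four products are therefore complex combinations, with bounded coefficients, of the derivatives at $W_0$ and $W_E$. ∎

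**Proof of Theorem 4.2.** Select the zeros in $Z_\tau$. If $g\perp\mathcal R_\tau$, then $G=\Theta_a\Theta_b\mu$ with $\mu\in H^2$ and $\|\mu\|=\|g\|$. Apply Lemmas A.1 and 4.1 with $r=f^*-f$, and use $\nabla L=-2J^\top r$. Taking the supremum over unit vectors $g$ gives the claim. ∎

### A.2 Interpolation and the index

**Lemma A.2 (Interpolation).** *At a plateau of size $M$, the numbers $G(\zeta_j)$ and $G'(\zeta_j)$ can be prescribed arbitrarily, by some $g\in\mathcal T$ whose norm is $\lesssim$ their largest modulus. Consequently, $\|\sum_jk_{\zeta_j,e_j}\|\asymp\max_j|e_j|$ for all weights $e_j$. In particular, $|c_j|\asymp1$ and $L_0\asymp1$.*

**Proof.** Take
$$g=f_0\cdot2\,\mathrm{Re}\sum_j\Big(\frac{x_j}{w-\zeta_j}+\frac{y_j}{(w-\zeta_j)^2}\Big).$$
By (2), $w^Eg$ extends holomorphically to the disc. As $g$ is real, it lies in $\mathcal T$. We have
$$G(\zeta_j)=\tfrac12y_jF_0''(\zeta_j),\qquad G'(\zeta_j)=\tfrac12x_jF_0''(\zeta_j)+\tfrac16y_jF_0'''(\zeta_j).$$
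Solve for $x_j,y_j$, and use $m\le E$ and $|w-\zeta_j|\ge1/M$ on the circle. The statements on modes follow from (1). ∎

**Proof of Proposition 5.2.** Identify $\mathbb C^m$ with $\mathbb R^{2m}$. The map $\mathsf D:\mathcal N\to\mathbb C^m$, $g\mapsto(G'(\zeta_j))_j$, is onto by Lemma A.2. Hence $\Lambda=\mathsf D\mathsf D^\top$ is positive definite. Let $\mathsf S$ be the matrix of the form $u\mapsto2\,\mathrm{Re}\sum_j\bar c_ju_j^2/F_0''(\zeta_j)$. It has signature $(m,m)$, and so does $\Sigma=\Lambda^{1/2}\mathsf S\Lambda^{1/2}$.

On $\mathcal N$ we have $\mathcal Q=I-\mathsf D^\top\mathsf S\mathsf D$. So $\mathcal Q$ is positive definite exactly when all eigenvalues of $\Sigma$ are below one.

Now move the nodes by $t_j$ and the weights by $e_j$. By (1) and (2), the second-order change of $\mathcal E$ is
$$\|\delta\|^2-2\,\mathrm{Re}\sum_j\bar c_jF_0''(\zeta_j)t_j^2,\qquad\text{where }\ \langle\delta,g\rangle=2\,\mathrm{Re}\sum_j\big(\bar e_jG(\zeta_j)+\bar c_jt_jG'(\zeta_j)\big).$$
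This form is positive definite in $e$. Minimising over $e$ projects $\delta$ onto $\mathcal N$. In the variables $y_j=2c_j\bar t_j$, the remaining form is $\Lambda-\mathsf S^{-1}$, which is congruent to $I-\Sigma^{-1}$. Its negative eigenvalues correspond to the eigenvalues of $\Sigma$ in $(0,1)$. There are at most $m$ of these, and there are $m$ exactly when all eigenvalues of $\Sigma$ are below one. ∎

### A.3 Pinning

Fix a node $\zeta=\zeta_j$. Use the chart $\theta$ centred at $\mathbf W^0$, and allow complex $\theta$ with $\|\theta\|\le1/E$. Define $F=U_{00}U_{11}+U_{01}U_{10}$ there as well. The determinants of $A_l$ and $B_l$ do not depend on $\theta$. All derivatives of bounded order in $w$ and $\theta$ are $O(1)$.

Choose a disc of radius $M^{-C}$ about $\zeta$ on which $F_0''$ stays within $|F_0''(\zeta)|/4$ of $F_0''(\zeta)$, and on which $|w|^k$ stays within a factor two of $|\zeta|^k$ for $k\le E$. "Near $\zeta$" refers to this disc. By Rouché's theorem, each of $w^E\pm F_0$ has exactly two roots in it, both within $O(\sqrt{\epsilon_j})$ of $\zeta$. Likewise, for $\|\theta\|\le M^{-C}$ with a larger $C$, the polynomial $F'$ has exactly one zero $\xi(\theta)$ in it. This zero is holomorphic in $\theta$, and on the disc
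$$|F'(w)|\asymp|w-\xi|,\qquad|F(w)-F(\xi)|\lesssim|w-\xi|^2.\tag{4}$$

**Proof of Lemma 5.4.** *A cut near the middle.* At $\theta=0$, each entry of $U$ has a zero within $O(\sqrt{\epsilon_j})$ of $\zeta$. Hence $\|U(\zeta)\|\lesssim\sqrt{\epsilon_j}$. Differentiating $F_+=2aa^\#$ twice gives
$$F_0''(\zeta)=4a'(\zeta)(a^\#)'(\zeta)+O(\sqrt{\epsilon_j}),$$
and the same holds for $b$ with the opposite sign. So all four entries of $U'(\zeta)$ have modulus $\gtrsim1$.

By (3), there is an $l$ such that $A=A_l$ and $B=B_l$ both have norm $\gtrsim1$ at $\zeta$. The identities $\mathrm{adj}(A)U=w^{E-l}B$ and $U\,\mathrm{adj}(B)=w^lA$ now give
$$|\zeta|^{E-l}+|\zeta|^l\lesssim\sqrt{\epsilon_j}.$$
Thus $\det A$ and $\det B$ are $O(\sqrt{\epsilon_j})$ near $\zeta$, for every $\theta$.

*One entry controls the others.* Let $A_{pq}$ and $B_{p'q'}$ be entries of largest modulus at $(\theta,w)=(0,\zeta)$. They remain $\gtrsim1$ within distance $M^{-C}$ of this point. For all indices $s,k,t$,
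$$A_{pq}A_{sk}-A_{sq}A_{pk}\in\{0,\pm\det A\},\qquad B_{p'q'}B_{kt}-B_{kq'}B_{p't}\in\{0,\pm\det B\}.$$
Multiplying and summing over $k$ gives
$$A_{pq}B_{p'q'}U_{st}=A_{sq}B_{p't}U_{pq'}+O(\sqrt{\epsilon_j}).$$
Therefore $\|U\|\lesssim|U_{pq'}|+\sqrt{\epsilon_j}$ in this neighbourhood.

*Persistence.* At $\theta=0$, the entry $U_{pq'}$ has a zero next to $\zeta$ with derivative $\gtrsim1$. By Rouché's theorem, for $\|\theta\|\le M^{-C}$ it has a zero $\omega=\zeta+O(\|\theta\|+\sqrt{\epsilon_j})$. There $U(\omega)=O(\sqrt{\epsilon_j})$. Since $F$ is quadratic in $U$, we get $F(\omega)=O(\epsilon_j)$ and $F'(\omega)=O(\sqrt{\epsilon_j})$. By (4), $u_j=F(\xi)=O(\epsilon_j)$.

This bound holds on a complex ball of radius $M^{-C}$, so Cauchy's estimates give the same bound for the derivatives of $u_j$. ∎

Since $F'(\xi_j)=0$, we have $\nabla u_j=(\nabla F)(\xi_j)$. The chart and the moving coordinates differ by a bounded map with bounded inverse. Hence, within distance $2\varrho$ of $\mathbf W^0$,
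$$(\nabla F)(\xi_j)=O(\epsilon_j),\qquad|u_j|\le\epsilon_j/4.\tag{5}$$
The second bound uses $u_j=0$ at $\mathbf W^0$.

### A.4 The lifetime

Order the nodes so that $\epsilon=\epsilon_1\ge\dots\ge\epsilon_m$, and set $\epsilon_0=1$. For $0\le i\le m$, let $\mathcal N_i=\{g:G(\zeta_j)=0\text{ for }j>i\}$. It has codimension $2(m-i)$, and $\mathcal N_0=\mathcal N$.

**Lemma A.3 (Available directions).** *Let the branch be admissible. Within distance $2\varrho$ of $\mathbf W^0$, for all $g\in\mathcal N_i$ and $r\in\mathcal T$,*
$$|\langle r,g\rangle|\lesssim\big(\epsilon_i^{-1}\|J^\top r\|+\varrho\|r\|\big)\|g\|.\tag{6}$$
*In particular, every $g\in\mathcal N$ has the form $g=Jv+O(\varrho\|g\|)$ with $\|v\|\lesssim\|g\|$.*

**Proof.** *The zeros.* At $\mathbf W^0$ we have $|a|\gtrsim1$ on the circle, and $|a'|\gtrsim1$ at every zero of $a$ in the disc. By Rouché's theorem, these zeros move by $O(\varrho)$ and no new ones appear. Those away from the nodes keep $|F_+'|\gtrsim1$.

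Let $\alpha_j$ be the zero of $a$ next to $\zeta_j$. Then $|F(\alpha_j)|=|\alpha_j|^E\ge\epsilon_j/2$. By (4) and (5), $|\alpha_j-\xi_j|\gtrsim\sqrt{\epsilon_j}$, and so $|F'(\alpha_j)|\gtrsim\sqrt{\epsilon_j}$. Since $F_+'-F'=O(\epsilon_j)$ there, also $|F_+'(\alpha_j)|\gtrsim\sqrt{\epsilon_j}$. The same holds for $F_-$ and the zeros $\beta_j$ of $b$. Lemma A.1 therefore applies to the selection $\{\alpha_j,\beta_j:j>i\}$, with $\tau\asymp\sqrt{\epsilon_i}$.

*Translation.* By (3), $\Psi=wF'-EF$ equals $\frac i2\sum_{l\ge1}\partial_{l,Z}F$. Its value $\Psi_0$ at $\mathbf W^0$ vanishes at each node, with derivative $\zeta_jF_0''(\zeta_j)$. Put
$$\mu_1=\sum_{j>i}\frac{2G'(\zeta_j)}{\zeta_jF_0''(\zeta_j)^2}\,\frac{F_0(w)}{(w-\zeta_j)^2}.$$
Then $G-\mu_1\Psi_0$ has a double zero at every $\zeta_j$ with $j>i$. If $\Theta$ is the Blaschke product of these nodes, we obtain
$$G=\mu_1\Psi_0+\mu_2\Theta^2,\qquad\mu_1,\mu_2\in H^2,\qquad\|\mu_1\|+\|\mu_2\|\lesssim\|g\|.$$
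Replacing $\Psi_0$ by $\Psi$ and $\Theta^2$ by $\Theta_a\Theta_b$ costs $O(\varrho\|g\|)$ in $L^2$. Lemmas A.1 and 4.1 now give (6).

For $i=0$, the right side of (6), with its constant, is the support function in $r$ of the compact convex set
$$\{Jv+e:\ \|v\|\le M^C\|g\|,\ \|e\|\le M^C\varrho\|g\|\}.$$
Hence $g$ belongs to this set. ∎

**Proof of Theorem 5.5.** *(i)* Taking $r=g$ in (6) gives $\|J^\top g\|\gtrsim\epsilon_i\|g\|$ on $\mathcal N_i$. At $\mathbf W^0$ we have $\xi_j=\zeta_j$. So (1), (5) and Lemma A.2 give $\|J^\top r\|\lesssim\epsilon_i\|r\|$ on $\mathcal N_{i-1}^\perp$ for $i\ge1$. Together with $\|J\|\lesssim1$, the min–max principle gives (i).

*(ii)* By Lemma A.2, choose $g\in\mathcal N_1$ with $G(\zeta_1)=c_1$ and $\|g\|\lesssim1$. For $r=f^*-f$ we have $\langle r,g\rangle=2|c_1|^2+O(\varrho)\gtrsim1$. So (6) gives $\|\nabla L\|\gtrsim\epsilon$.

*Expansion of the loss.* From now on let $g=f-f_0$, and work within distance $2\varrho$ of $\mathbf W^0$. Then $\|g\|\lesssim\varrho$. Taylor expansion of $F=F_0+G$ at $\zeta_j$ gives
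$$\xi_j-\zeta_j=-\frac{G'(\zeta_j)}{F_0''(\zeta_j)}+O(\|g\|^2),\qquad G(\zeta_j)=u_j+\frac{G'(\zeta_j)^2}{2F_0''(\zeta_j)}+O(\|g\|^3).\tag{7}$$
By (1), $L=L_0+\|g\|^2-4\,\mathrm{Re}\sum_j\bar c_jG(\zeta_j)$. Hence
$$L=L_0+\mathcal Q(g)-4\,\mathrm{Re}\sum_j\bar c_ju_j+O(\|g\|^3),\tag{8}$$
and, for every direction $v$,
$$\partial_vL=2\langle g,Jv\rangle-4\,\mathrm{Re}\sum_j\bar c_j\,(\partial_vF)(\zeta_j).\tag{9}$$

*(iv)* By (8) and Lemma 5.4, the Hessian at $\mathbf W^0$ is $v\mapsto2\mathcal Q(Jv)+O(\epsilon\|v\|^2)$. Apply the last assertion of Lemma A.3 to the negative direction of $\mathcal Q$.

*(iii), local estimates.* By (7) and Lemma A.2, $g$ is within $O(\|g\|^2+\epsilon)$ of $\mathcal N$. Stability and (8) therefore give, for a suitable $K=M^C$,
$$\Delta:=L-L_0+K\epsilon\asymp\|g\|^2+\epsilon.\tag{10}$$
Since $L_0\asymp1$, this proves the lower bound on $L$. Equations (5), (7) and (9) give $\|\nabla L\|\lesssim\|g\|+\epsilon$.

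Suppose now that $\|g\|^2\ge\epsilon$. Then $g$ is within $O(\varrho\|g\|)$ of $\mathcal N$. So Lemma A.3 supplies $v$ with $\|v\|\lesssim\|g\|$ and $Jv=g+O(\varrho\|g\|)$. Expand $\partial_vF$ between $\zeta_j$ and $\xi_j$. By (5) and (7),
$$(\partial_vF)(\zeta_j)=\frac{G'(\zeta_j)^2}{F_0''(\zeta_j)}+O(\varrho\|g\|^2).$$
Thus (9) gives $\partial_vL=2\mathcal Q(g)+O(\varrho\|g\|^2)\gtrsim\|g\|^2$, and so $\|\nabla L\|\gtrsim\|g\|$. By (10), there is therefore a $K'=M^C$ such that
$$\|\nabla L\|\gtrsim\sqrt\Delta\qquad\text{whenever }\Delta\ge K'\epsilon.\tag{11}$$

*(iii), the run.* We use Łojasiewicz's length argument (see Absil, Mahony and Andrews, 2005). Let $\ell_t\asymp\|\nabla L\|$ be the length of step $t$. The step condition gives $\Delta_t-\Delta_{t+1}\gtrsim\ell_t^2$. Since $\Delta_0\lesssim\varrho^4$, we have $\ell_t\lesssim\sqrt{\Delta_t}\lesssim\varrho^2$ for $t<t_*$. So all iterates up to and including step $t_*$ lie within $2\varrho$ of $\mathbf W^0$.

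While $\Delta_t\ge K'\epsilon$, equation (11) gives
$$\ell_t\lesssim\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}},\qquad\Delta_{t+1}\le(1-M^{-C})\Delta_t.$$
This first phase has total length $O(\varrho^2)$. It lasts $O(\log(1/\epsilon))$ steps, which is at most $1/\varrho$ because $\log(1/\epsilon)\le E\log M$.

Afterwards $\|g\|^2\lesssim\epsilon$ by (10), and the remaining steps satisfy $\sum_t\ell_t^2\lesssim\epsilon$. By (ii), each of them has $\ell_t\gtrsim\epsilon$. Hence $t_*\lesssim1/\epsilon$.

Finally, by Cauchy–Schwarz, leaving the ball requires $\varrho\le O(\varrho^2)+O(\sqrt{\epsilon t_*})$. Hence $t_*\gtrsim\varrho^2/\epsilon$. Taking $C_*$ large absorbs all factors $M^C$. ∎

### A.5 Flat targets

Here $C$ denotes an ordinary absolute constant. Write $f^*=sp$. With probability tending to one, $\|p\|^2$ and $\mathrm{Var}\,p$ are both $(2+o(1))E$, and then $0.3/E\le s\le E^{-1/2}$. Condition (2) and the form $\mathcal Q$ are invariant under scaling. We therefore construct nodes and weights for $p$, and multiply the weights by $s$ at the end.

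**Proof of Theorem 6.1.** *Local coordinates.* Let
$$d=\frac{6\lambda}E,\qquad n=\Big\lfloor\frac{\kappa}{d\log(1/d)}\Big\rfloor,\qquad o_j=(1-d)e^{2\pi ij/n},$$
where $\kappa>0$ is a small absolute constant. Then $n\to\infty$ and $nd\to0$. Define
$$\varphi_j(z)=\frac{z+o_j}{1+\bar o_jz},\qquad\psi_j(z)=\frac{\sqrt{1-|o_j|^2}}{1+\bar o_jz},\qquad T_jG=\psi_j\cdot(G\circ\varphi_j).$$
We have $\varphi_j'=\psi_j^2$. For $|z|\le\frac12$,
$$|\varphi_j(z)-o_j|\le2d,\qquad|\varphi_j(z)|\le1-d/3,\qquad d/3\le|\psi_j(z)|^2\le8d.$$
In particular, $|\varphi_j(z)|^E\le e^{-2\lambda}$. Put
$$K_{jk}(z,z')=\frac{\psi_j(z)\overline{\psi_k(z')}}{1-\varphi_j(z)\overline{\varphi_k(z')}}.$$
Then $K_{jj}=1/(1-z\bar z')$. For $j\ne k$ and $|z|,|z'|\le\frac12$, we have $|K_{jk}|\le Cd/|o_j-o_k|$. Consequently,
$$\max_{j\ne k}\sup|K_{jk}|\to0,\qquad\sum_{k\ne j}\sup|K_{jk}|\le Cdn\log n\le C\kappa.\tag{12}$$

*Good sites.* Extend $\gamma_0,\dots,\gamma_{E-1}$ by fresh independent standard complex Gaussians to a power series $P_\infty$. On $|w|\le1-d/3$, the supremum of $|P-P_\infty|$ has expectation at most $Ce^{-2\lambda}/d$, which tends to zero.

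The functions $T_jP_\infty$ are jointly complex Gaussian with covariances $K_{jk}$. So each has the law of $P_\infty$; this is the known Möbius invariance (Hough et al., 2009). Call $j$ *good* if
$$\sup_{|z|\le1/2}|T_jP_\infty(z)-1-10z^2|<\delta.$$
Fix $\delta\in(0.04,0.05)$ so that equality has probability zero. Each site is then good with the same absolute probability $p_0>0$.

By (12), along any sequence of pairs $j\ne k$, the pair $(T_jP_\infty,T_kP_\infty)$ converges in law to an independent pair, in the uniform norm on $|z|\le\frac12$. (Tightness holds because the marginals are fixed.) The covariances of the indicators of distinct good sites thus tend to zero uniformly. By Chebyshev's inequality, the set $I$ of good sites has at least $p_0n/2$ elements with probability tending to one.

*The fixed point.* Fix a non-empty $S\subseteq I$. For $j\in S$, take unknowns with $|z_j|\le0.1$ and $|y_j-1|\le0.5$, and put
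$$\zeta_j=\varphi_j(z_j),\qquad c_j=y_j\overline{\psi_j(z_j)},\qquad R=w^E\sum_{j\in S}k_{\zeta_j,c_j},\qquad P_0=P-R.$$
On $|w|\le1-d/3$, the polynomial $R$ differs from $\sum_jc_j/(1-\bar\zeta_jw)$ by at most $CE^2e^{-4\lambda}$. Thus $T_jR(z)=\sum_{k\in S}y_kK_{jk}(z,z_k)+o(1)$. For small $\kappa$, (12) bounds everything except the term $k=j$ by $0.02$. Hence
$$T_jP_0(z)=1+10z^2-\frac{y_j}{1-\bar z_jz}+e_j(z),\qquad|e_j|\le0.1\ \text{ on }|z|\le\tfrac12.\tag{13}$$
Here $e_j$ is holomorphic and depends continuously on the unknowns. On $|z|\le0.1$, Cauchy's estimates give $|e_j'|\le0.25$ and $|e_j''|\le1.25$.

The function (13) has a double zero at $z_j$ exactly when
$$y_j=(1-|z_j|^2)\big(1+10z_j^2+e_j(z_j)\big),\qquad z_j=\frac1{20}\Big(\frac{y_j\bar z_j}{(1-|z_j|^2)^2}-e_j'(z_j)\Big).$$
The right sides map the domain of the unknowns into itself. Brouwer's theorem gives a solution, so (2) holds. At this solution,
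$$|y_j-1|\le0.21,\qquad|(T_jP_0)''(z_j)|\ge18.$$

*Stability.* For $g\in\mathcal N$, the chain rule gives $(T_jG)'(z_j)=\psi_j(z_j)^3G'(\zeta_j)$ and $(T_jP_0)''(z_j)=\psi_j(z_j)^5P_0''(\zeta_j)$. Therefore
$$\big|\mathcal Q(g)-\|g\|^2\big|\le2\sum_j\frac{|y_j|\,|(T_jG)'(z_j)|^2}{|(T_jP_0)''(z_j)|}\le\frac16\sum_j|(T_jG)'(z_j)|^2.$$
On $H^2$, the functionals $G\mapsto(T_jG)'(z_j)$ have the Gram matrix $\partial_z\partial_{\bar z'}K_{jk}(z_j,z_k)$. Its diagonal entries are at most $1.05$, and by (12) its off-diagonal row sums are at most $C\kappa$. So its norm is at most $2$, and $\mathcal Q(g)\ge\frac23\|g\|^2$.

*Size.* On the circle, $|k_{\zeta,c}|\le4|c|/|w-\zeta|$. The spacing of the nodes gives
$$\|f^*-f_0\|_\infty\le Cs\sqrt d\,\Big(\frac1d+n\log n\Big)\le\frac C{\sqrt\lambda}\to0.$$
So $\|f_0\|_\infty\le0.95$. Moreover, $s|c_j|\ge E^{-3}$, $|F_0''(\zeta_j)|\ge18s$, and $d/3\le1-|\zeta_j|\le3d$. Thus $f_0$ is a stable plateau of size $E^3$.

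*(i)* By (1), $L_0=2s^2\sum_j\mathrm{Re}\big(\bar y_j\,T_jR(z_j)\big)$. Since $T_jR(z_j)$ is within $0.02$ of $y_j/(1-|z_j|^2)$, this lies between $1.1\,s^2m$ and $3.1\,s^2m$. Dividing by $\mathrm{Var}f^*=(2+o(1))s^2E$ gives the bounds on the loss.

We have $\epsilon\le e^{-2\lambda}$ and $\lambda/\log E\to\infty$. Hence, for every polynomial size $M$ and all large $E$, both $\epsilon\le\varrho^4$ and $\varrho^3/\epsilon\ge e^\lambda$ hold. So Theorem 5.5 applies.

Let $j\in S\setminus S'$. For the set $S$, the function $T_jP_0$ vanishes at $z_j$. For the set $S'$, it has modulus at least $0.8$ there. The two plateaus are therefore at distance at least $s/2$. Since $f$ is $2\sqrt{E+1}$-Lipschitz in the gates, their traps are disjoint.

*(ii)* If $\gamma_E$ has variance one, the values of $p$ on $2E+1$ equispaced points are independent Gaussians of variance $2E+1$. A larger variance only adds a random constant that is bounded in probability. Hence $\|p\|_\infty/\sqrt E\to\infty$ in probability. It follows that $\|f^*\|\to0$, and so $\|f_0\|\to0$ uniformly in $S$.

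The $m$ zeros $\alpha_j$ of $a$ in the disc have modulus at least $1-4d$, and $md\le nd\to0$. Jensen's formula gives
$$|a(0)|^2=\prod_j|\alpha_j|^2\,\exp\Big\langle\log\frac{1+f_0}2\Big\rangle\to\frac12.$$
The same holds for $b$. Thus $\Pi\ge|a(0)|^2+|b(0)|^2\to1$.

*(iii)* Constants may now depend on $m_0$. Let $\xi$ be a root of $w^E\pm F_0$ in the disc, other than the $2m$ roots next to the nodes. By Appendix A.3 and $\|f_0\|_\infty\le0.95$, the points $\xi,\zeta_1,\dots,\zeta_m$ are at distance at least $E^{-C}$ from each other and from the circle.

Consider all parameters $(\boldsymbol\zeta,\mathbf c,\xi,t)$ with this separation, with $|c_j|\le1$, and with $t\in[-E^2,E^2]$. They form a set of real dimension $4m+3$. Let $V\in\mathbb R^{4m+4}$ collect the values and first derivatives of $P-R$ at the nodes, and those of $P-R+tw^E$ at $\xi$.

For fixed parameters, $V$ is an affine function of $p$. Its linear part has a right inverse of norm at most $E^C$. To see this, take
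$$G=H+w^{2E}\overline{H(1/\bar w)},\qquad H=h(w)\prod_x(1-\bar xw)^2,$$
where $x$ runs over the $m+1$ points and $\deg h\le2m+1$. Then $w^{-E}G\in\mathcal T$, and the second summand of $G$ vanishes doubly at each $x$. Hermite interpolation determines $h$ with polynomial bounds.

It follows that $V$ has a Gaussian density bounded by $E^C$. On the event $\|p\|\le2\sqrt E$, it is also $E^C$-Lipschitz in the parameters. A union bound over a $\tau$-net shows that this event, together with $\|V\|\le\tau$ for some parameters, has probability at most
$$E^C\,\tau^{-(4m+3)}\,\tau^{4m+4}=E^C\tau.$$
Choose $\tau=E^{-C-1}$, and apply the result at the actual nodes and weights, with $t=\pm1/s$. Every entry of $V$ then vanishes except the derivative at $\xi$. Hence $|F_\pm'(\xi)|\ge s\tau$.

So every splitting branch is admissible at size $E^{C(m_0)}$. The roots next to the nodes are simple as well, by the first step of the proof of Lemma A.3. Each of $F_\pm$ therefore has $2^E$ assignments of its roots, of which $2^m2^{E-2m}$ are splitting. This gives $4^{E-m}$ admissible branches, with all counts $m\le k_a,k_b\le E-m$. ∎
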